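# The Regret of Efficient Low-rank Tensor Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how much a computationally efficient policy can gain from low rank in tensor bandits. The system tensor has order $N$, mode length $d$, multi-linear rank $r$, and singular values at least $T^{-\alpha}$. The action set is accessed through a linear optimization oracle. For polynomially long horizons $T$ and polynomially many oracle calls, the minimax regret is
$$\tilde\Theta\big((d^{k-1}r^{N-k+1}+d^kr^{\min\{k,N-k\}})\sqrt T\big),$$
where the integer $k$ climbs from $2$ to $N$ as $\alpha$ crosses explicit thresholds. The lower bound is unconditional. The upper bound is attained by a new algorithm, MISO, with one oracle call per round. Unlimited computation gives polynomially smaller regret, so the obstacle is computational. Under a hardness assumption on Gaussian mixtures, the same exponents are optimal for explicitly given action sets. Matching bounds are also obtained for the CP format.

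## I. Introduction

A recommendation often combines several decisions, such as the item, its position and its presentation. With $N$ factors of $d$ levels each, the mean rewards form a tensor with $d^N$ entries. Multi-linear rank $r$ leaves at most $p=r^N+Ndr$ parameters. Shi, Shen and Sidiropoulos [1] asked how much of this saving a bandit algorithm can collect on general action sets.

Their algorithm TOFU estimates the singular subspaces and sorts the blocks of the tensor by their number of *tails*, the modes lying outside those subspaces. Blocks with three or more tails are negligible, which gives regret $\tilde O(d^2r^{N-2}\sqrt T)$. They proved a lower bound of $\Omega(r^N\sqrt T)$ and conjectured $\Omega(dr^{N-1}\sqrt T)$. They also asked whether low CP rank removes the exponential dependence on $N$.

This work answers these questions for efficient policies. Its contributions are as follows.

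- **The optimal rate is a staircase indexed by the number of tails.** On step $k$ it is $\tilde\Theta(q_k\sqrt T)$, where
$$q_k:=d^{k-1}r^{N-k+1}+d^kr^{\min\{k,N-k\}}.$$
The regime studied in [1] lies on the first step, $k=2$. On the last step the rate is $d^N\sqrt T$, and low rank gives no advantage.

- **MISO (Multi-epoch Inflated Sampling on Osculating spaces) attains every step**, in polynomial time and with one linear optimization per round. For $N\ge5$ it improves on TOFU by a factor of order $\min\{d/r,r^{N-4}\}$.

- **The lower bound needs no complexity assumption.** It proves the conjectured $dr^{N-1}\sqrt T$, up to logarithms, for efficient policies. It also shows that TOFU's factor $d^2$ is unavoidable for them. For $N\ge4$ this holds already for rank-one tensors of constant norm.

- **The method extends beyond the Tucker format.** CP rank $r$ has rate $rd^2\sqrt T$, with a leading coefficient polynomial in $N$. For any multi-affine parametrization, the rate is governed by the dimension of its linear span.

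**Table I.** Coefficient of $\sqrt T$ on the first step, without logarithms.

| Result | Computation | Coefficient |
|---|---|---|
| Vectorized LinUCB [2] | optimistic maximization | $d^N$ |
| TOFU [1] | optimistic maximization | $d^2r^{N-2}$ |
| **MISO (Theorem 1)** | one oracle call per round | $dr^{N-1}+d^2r^{\min\{2,N-2\}}$ |
| **Lower bound (Theorem 2)** | polynomially many calls | $dr^{N-1}+d^2r^{\min\{2,N-2\}}$ |
| Upper bound (Proposition 1) | unlimited | $\sqrt{pq_2}$ |

Related works are discussed in Appendix A.

## II. Problem Formulation

### A. Preliminaries on Tensors

Tensors belong to $(\mathbb R^d)^{\otimes N}$, a space of dimension $D=d^N$. The norm $\|\cdot\|$ is the Euclidean norm on vectors and tensors, and the operator norm on linear maps. The mode-$n$ product and matricization are $\times_n$ and $\mathcal M_n$. For $S\subseteq[N]$, the matrix $\mathcal M_S(\mathcal X)$ has its rows indexed by the modes in $S$.

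Throughout, $N\ge3$ is fixed, $d\ge4$ and $r\le d/2$. Running times refer to real arithmetic.

### B. Tensor Bandits

An action set $\mathbb A$ is a compact subset of the unit ball. It is *admissible* if it contains all one-hot tensors, so that the exploration of [1, Example 2] is available. In round $t$ the player chooses $\mathcal A_t\in\mathbb A$ and observes
$$y_t=\langle\mathcal A_t,\mathcal X\rangle+\varepsilon_t,$$
with independent standard Gaussian noise. The regret is
$$R(T)=\mathbb E\sum_{t\le T}\Big(\max_{\mathcal A\in\mathbb A}\langle\mathcal A,\mathcal X\rangle-\langle\mathcal A_t,\mathcal X\rangle\Big).$$

A general action set cannot be listed, so it is accessed through a *linear optimization oracle*. Given $\mathcal Y$, the oracle returns a maximizer of $\langle\mathcal A,\mathcal Y\rangle$ over $\mathbb A$. Its tie-breaking rule is part of the instance. Even a player who knows $\mathcal X$ needs this operation.

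A *$Q$-call policy* accesses $\mathbb A$ through at most $Q$ calls in total, and plays members of $\mathbb A$ whatever rewards it sees. Its other computation is unlimited. Write $\tau=\log(8Q)\ge2$.

### C. The Low-rank Structure

The following is the model of [1].

**Assumption 1.** The system tensor lies in the class $\Theta(\omega)$. That is, $\|\mathcal X\|\le1$, and every $\mathcal M_n(\mathcal X)$ has rank $r$ and $r$-th singular value at least $\omega$.

The conditioning is parametrized as $\omega=T^{-\alpha}$ with $\alpha>0$. The thresholds of the staircase are
$$\alpha_k=\frac{k-1}{4k}\quad(1\le k<N),\qquad \alpha_N=\infty.$$
Thus $\alpha_1=0$ and $\alpha_2=1/8$. A fixed $\omega$ and a long horizon, as in [1], are covered by any small $\alpha$. Unless stated otherwise, $c$, $C$ and implied constants depend only on $N$ and $\alpha$.

## III. The MISO Algorithm

### A. Phase A: Estimating the Tensor

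MISO pulls each one-hot tensor $\lceil\sqrt T/D\rceil$ times and forms the tensor $\mathcal Y$ of empirical means. Let $P_n$ project onto the top $r$ left singular vectors of $\mathcal M_n(\mathcal Y)$, and let $P_n^\perp=I-P_n$. The block of a tensor $\mathcal Z$ with tail set $S$ is
$$\mathcal Z^S=\mathcal Z\times_{n\in S}P_n^\perp\times_{n\notin S}P_n.$$

### B. From Tails to a Linear Subspace

TOFU keeps whole blocks. For the highest number of tails that matters, only part of each block is needed, because the estimated core nearly determines its row space. Define $\mathbb L_k(\mathcal Y)$ as the space of tensors $\mathcal Z$ such that:

- $\mathcal Z^S=0$ whenever $|S|>k$;
- for $|S|=k$, the rows of $\mathcal M_S(\mathcal Z^S)$ lie in the row space of $\mathcal M_S(\mathcal Y^\emptyset)$.

The last matrix has rank at most $r^{\min\{k,N-k\}}$. Hence
$$\dim\mathbb L_k\le\sum_{i<k}\binom Ni(d-r)^ir^{N-i}+\binom Nk(d-r)^kr^{\min\{k,N-k\}}\le2^Nq_k.\tag{1}$$

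### C. Phase B: Solving the Linear Bandit with One Call per Round

The usual analysis of Thompson sampling in dimension $q$ inflates the perturbation by $\sqrt q$ and loses this factor in regret [10], [11]. MISO freezes its mean estimate during each epoch but keeps updating the covariance. The actions of an epoch are then independent of that epoch's noise, and constant inflation suffices.

**Algorithm 1 (MISO).** Inputs: $T,d,N,r,k$.

1. If $k<N$, run Phase A and set $\mathbb L=\mathbb L_k(\mathcal Y)$. If $k=N$, let $\mathbb L$ be the whole space.
2. Identify $\mathbb L$ isometrically with $\mathbb R^q$, and set $\hat\theta_0=0$.
3. For epochs $j=1,2,\dots$, set $V=I$ and repeat the following for $2^j$ rounds:
   - Draw $g_t\sim\mathcal N(0,I_q)$.
   - Play the oracle's answer $\mathcal A_t$ to $\hat\theta_{j-1}+32V^{-1/2}g_t$.
   - Let $a_t$ be the projection of $\mathcal A_t$ onto $\mathbb L$, and add $a_ta_t^\top$ to $V$.

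   At the end of the epoch, set $\hat\theta_j=V^{-1}\sum_t a_ty_t$, summing over that epoch only.

## IV. Theoretical Analysis

**Theorem 1.** Let $2\le k\le N$, $\alpha<\alpha_k$ and $T\ge d^C$. For every admissible action set and every $\mathcal X\in\Theta(T^{-\alpha})$, MISO satisfies
$$R(T)\le Cq_k\sqrt{T\log T}.$$
It makes at most one oracle call per round and runs in time polynomial in $D$ and $T$.

The main result is that no efficient policy does better.

**Theorem 2.** Let $T\ge d^C$, and consider any $Q$-call policy.

(a) Let $2\le k\le N$, $\alpha>\alpha_{k-1}$, $r\ge2$ and $q_k\ge C\tau^k$. There are an admissible action set and $\mathcal X\in\Theta(T^{-\alpha})$ with
$$R(T)\ge c\,q_k\sqrt T/\tau^k.$$

(b) Let $N\ge4$ and $d\ge C\tau$. There are an admissible action set and a rank-one $\mathcal X$ with $1/2\le\|\mathcal X\|\le1$ such that $R(T)\ge c\,d^2\sqrt T/\tau^2$.

Together, Theorems 1 and 2(a) give the staircase.

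**Corollary 1.** Let $r\ge2$ and $\alpha_{k-1}<\alpha<\alpha_k$. If $d^C\le T\le Q\le d^{O(1)}$ and $d$ is large, the minimax regret of $Q$-call policies is $\tilde\Theta(q_k\sqrt T)$.

For $N=3$ and $N=4$, $q_2$ has the order of $d^2r^{N-2}$. In those cases the rate of [1] is exactly the optimal efficient rate. Improving on $q_k$ by any fixed power of $d$ requires $\exp(d^{\Omega(1)})$ calls.

A standard argument shows that such improvements do exist.

**Proposition 1.** Under the conditions of Theorem 1, a policy with unlimited computation and full knowledge of $\mathbb A$ achieves $R(T)\le C\sqrt{pq_kT}\log T$.

For fixed $r$, the coefficient drops from $d^k$ to $d^{(k+1)/2}$. If $r\ll d\le r^{N-3}$, then $\sqrt{pq_2}\asymp dr^{N-1}\sqrt{r/d}$. So, read as a claim about general action sets on the first step, the conjecture of [1] holds for efficient policies and fails for unrestricted ones.

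The proof of Theorem 2 hides one arm from the oracle. It is natural to ask whether the staircase survives when nothing about the action set is hidden. It does, under the "parallel pancakes" case of the conjectured hardness of non-Gaussian component analysis [18], [19].

**Assumption 2 (used only in Theorem 3).** Fix $K\ge2$. Let $\nu_m$ be a mixture of at most $3K$ univariate Gaussians with bounded means and common variance at least $1/\mathrm{poly}(m)$. Suppose its first $2K-1$ moments are those of $\mathcal N(0,1)$. The *planted* law on $\mathbb R^m$ is $\nu_m$ along a hidden uniform unit vector $v$, and independently standard Gaussian on $v^\perp$. Then no polynomial-time test, even with advice, distinguishes $m^{K-1/2}$ planted samples from standard Gaussian samples with vanishing errors along a subsequence of $m$.

**Theorem 3.** Grant Assumption 2. Fix $2\le k\le N$, $\alpha>\alpha_{k-1}$ and $\epsilon\in(0,1)$. Let $T=d^{C'}$ for a fixed integer $C'\ge C$. For every polynomial-time policy, all large $d$ and all $2\le r\le d/2$, the worst-case regret over $\Theta(T^{-\alpha})$ is at least $q_k^{1-\epsilon}\sqrt T$. This holds for action sets consisting of the one-hot tensors and one explicitly given ellipsoid.

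For the CP format, let $\Theta_{\rm CP}(\omega)$ consist of the tensors $\sum_{j\le r}\lambda_ju_{j1}\otimes\dots\otimes u_{jN}$ in the unit ball such that the $u_{jn}$ are unit vectors, $\omega\le\lambda_j\le1$, and each matrix $[u_{1n},\dots,u_{rn}]$ has $r$-th singular value at least $\omega$.

**Theorem 4.** There is $\alpha_*>0$ such that the following holds for $0<\alpha<\alpha_*$ and $T\ge d^C$, over admissible action sets and $\Theta_{\rm CP}(T^{-\alpha})$.

- A polynomial-time policy with one call per round has regret $O(rN^2d^2\sqrt{T\log T})$, with an absolute implied constant.
- If $r\ge2$ and $rd^2\ge C\tau^2$, every $Q$-call policy has worst-case regret at least $c\,rd^2\sqrt T/\tau^2$.

Finally, let $\Phi(u)=\sum_{|S|\le\ell}\mathcal C_S\prod_{i\in S}u_i$ be any multi-affine map from $[-1,1]^m$ to the unit ball. After scaling, every tensor network is such a function of the entries of its cores. Let $n(t)$ count the eigenvalues of $\Gamma=\sum_S\mathrm{vec}(\mathcal C_S)\mathrm{vec}(\mathcal C_S)^\top$ that are at least $t$.

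**Theorem 5.** Let $\mathcal X$ range over the image of $\Phi$, and let $\mathbb A$ range over all action sets. Suppose $Q\ge T\ge2$ and $n(D/T)\ge288(9\tau)^\ell$. With absolute constants, the minimax regret $R^*$ of $Q$-call policies satisfies
$$c\,\frac{n(D/T)}{(9\tau)^\ell}\sqrt T\ \le\ R^*\ \le\ C\,n\Big(\frac1{(m+1)^\ell T}\Big)\sqrt{T\log T}.$$

Once $D/T$ is below the smallest positive eigenvalue of $\Gamma$, both counts equal the dimension of the linear span of the model.

## V. Conclusions

In the worst case, an efficient policy can use low rank only to select a linear subspace, and it then pays for the full dimension of that subspace. The conditioning of the tensor determines how many tails the subspace must contain. MISO finds this subspace and attains the resulting rate with one linear optimization per round.

## Appendix A. Related Works

**Linear bandits.** Linear optimization is the primitive used by Thompson sampling [10], [11] and by algorithms for large action spaces [13]. Polynomial-time regret $\tilde O(q\sqrt T)$ on a fixed convex set is known through volumetric spanners [12]. Phase B is a simpler route for stochastic rewards that also tolerates the approximation error from Phase A. Its analysis uses the convexity viewpoint of [11].

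**Matrix and tensor bandits.** Estimating subspaces before running a linear bandit goes back to [3]. It was developed in [4]–[6] and carried to tensors in [7] and [1]. The tail decomposition is from [1]. Later models appear in [8], [9]. Proposition 1 follows the covering approach that gives regret $\tilde O(d^{3/2}\sqrt{rT})$ for matrices in exponential time [4].

**Computational lower bounds.** Hiding a spike outside a ball is a classical way to show that radii of convex bodies are hard to approximate from oracles [14]. Here the spike is aligned with the unknown parameter, and the rewards must conceal it as well.

Assumption 2 is supported by statistical query lower bounds [18] and, for smoother components, by sum-of-squares lower bounds [19]. The known lattice attacks need essentially noiseless components [19]. Hsieh and Kothari [20] gave evidence that random polynomial systems with large-norm solutions remain hard almost up to the linearization threshold, which is the phenomenon behind Theorem 3. Its proof starts from the quadrature construction of [18] and turns a learner into a test as in [21].

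## Appendix B. Upper Bound Analysis: Proofs of Theorem 1 and Proposition 1

**Lemma 1.** If $\mathcal X\in\Theta(\omega)$ and $\|\mathcal Y-\mathcal X\|\le\eta\le\omega/4$, then
$$\operatorname{dist}(\mathcal X,\mathbb L_k(\mathcal Y))\le2^{N/2+1}\eta\,(3\eta/\omega)^k.$$

*Proof.* By the Eckart–Young theorem, $\|\mathcal Y\times_nP_n^\perp\|\le\eta$. Hence $\|\mathcal X\times_nP_n^\perp\|\le2\eta$. Every unit vector $u$ in the column space of $\mathcal M_n(\mathcal X)$ therefore has $\|P_n^\perp u\|\le2\eta/\omega\le1/2$.

That column space is thus the graph of a map $B_n$ from the range of $P_n$ to the range of $P_n^\perp$, with $\|B_n\|\le3\eta/\omega<1$. For any $j\in S$,
$$\mathcal X^S=\mathcal X^\emptyset\times_{n\in S}B_n=\mathcal X^{\{j\}}\times_{n\in S\setminus\{j\}}B_n.$$

- If $|S|>k$, the second expression gives $\|\mathcal X^S\|\le2\eta(3\eta/\omega)^k$.
- If $|S|=k$, the tensor $\mathcal Y^\emptyset\times_{n\in S}B_n$ lies in $\mathbb L_k$ and is within $\eta(3\eta/\omega)^k$ of $\mathcal X^S$.
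- If $|S|<k$, then $\mathcal X^S\in\mathbb L_k$.

The $2^N$ blocks are orthogonal, and the claim follows. ∎

The next proof uses the elliptical potential bound [2, Lemma 11]. For vectors in the unit ball of $\mathbb R^q$ and $V_t=I+\sum_{s<t}a_sa_s^\top$,
$$\sum_{t\le n}\|a_t\|^2_{V_t^{-1}}\le2q\log(1+n),\tag{2}$$
where $\|a\|_V^2=a^\top Va$.

**Lemma 2.** Let $T\ge2$, $\|\mathcal X\|\le1$, $\dim\mathbb L=q\ge1$ and $\operatorname{dist}(\mathcal X,\mathbb L)\le T^{-1/2}$. On any action set, Phase B has regret $O(q\sqrt{T\log T})$ over $T$ rounds, with an absolute constant.

*Proof.* Let $\theta$ be the projection of $\mathcal X$ onto $\mathbb L$, and let $a^*$ maximize $\langle a,\theta\rangle$ over projected actions. Put $\rho_t=\mathbb E\langle a^*-a_t,\theta\rangle\ge0$. The regret is at most $\sum_t\rho_t+2\sqrt T$. For the analysis, complete the last epoch, whose length is at most $T+1$.

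Define
$$\psi(v)=\max_a\langle a-a^*,\theta+v\rangle.$$
This function is convex, with $0\le\psi(v)\le2\|v\|$. In particular, $\psi(\lambda v)\le\lambda\psi(v)$ for $\lambda\in[0,1]$. Set
$$\delta_j=\hat\theta_j-\theta,\qquad u_j=\mathbb E[\psi(2\delta_j)+\psi(-2\delta_j)],\qquad \Psi(V)=\mathbb E_g\,\psi(16V^{-1/2}g).$$
By Jensen's inequality, $\Psi$ is nonincreasing in the positive semidefinite order.

*One round.* Fix a round $t$ of epoch $j$, and write $\delta=\delta_{j-1}$, $\xi_t=V_t^{-1/2}g_t$ and $w_t=\mathbb E\langle a_t,\xi_t\rangle$. Since $a_t$ attains the maximum in $\psi(\delta+32\xi_t)$ and $\mathbb E\langle a^*,\xi_t\rangle=0$,
$$2\,\mathbb E\psi(\delta+32\xi_t)=-\rho_t+\mathbb E\langle a_t-a^*,\theta+2\delta\rangle+64w_t\le-\rho_t+\mathbb E\psi(2\delta)+64w_t.$$
Convexity gives $4\psi(16\xi_t)\le2\psi(\delta+32\xi_t)+\psi(-2\delta)$. Therefore
$$\rho_t+4\,\mathbb E\Psi(V_t)\le u_{j-1}+64w_t.\tag{3}$$

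*The next estimate.* Condition on the actions of epoch $j$, which are independent of its noise. Let $V$ be its final matrix. Then $\delta_j=b+\nu$, where
$$b=V^{-1}\Big(-\theta+\sum_ta_t\langle\mathcal A_t,\mathcal X-\theta\rangle\Big),\qquad\nu=V^{-1}\sum_ta_t\varepsilon_t.$$
The vector $\nu$ is centered Gaussian with covariance at most $V^{-1}$. Hence $\mathbb E\psi(\pm4\nu)\le\Psi(V)/4$.

The bias satisfies $\|b\|_V\le1+\sqrt{(T+1)/T}\le9/4$. If $b\ne0$ and $\xi\sim\mathcal N(0,V^{-1})$, the conditional mean of $\xi$ given the sign of $\langle\xi,Vb\rangle$ is $\pm\sqrt{2/\pi}\,b/\|b\|_V$. Since $4\sqrt{\pi/2}\,\|b\|_V\le12$, Jensen's inequality yields
$$\tfrac12[\psi(4b)+\psi(-4b)]\le\mathbb E\psi(12\xi)\le\tfrac34\Psi(V).$$
This also holds when $b=0$. Now $\psi(\pm2\delta_j)\le\frac12\psi(\pm4b)+\frac12\psi(\pm4\nu)$. It follows that $u_j\le\mathbb E\Psi(V)\le\mathbb E\Psi(V_t)$ for every round $t$ of the epoch.

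*Summation.* By Cauchy–Schwarz, $w_t^2\le q\,\mathbb E\|a_t\|^2_{V_t^{-1}}$. Summing (3) over the epoch and using (2) gives
$$\sum_{t\in\text{epoch }j}\rho_t+2^{j+2}u_j\le2^ju_{j-1}+64q\sqrt{2^{j+1}\log(T+2)}.$$
When these inequalities are summed over $j$, each $u_j$ with $j\ge1$ has a larger coefficient on the left than on the right. As $u_0\le8$, the result follows. ∎

*Proof of Theorem 1.* For $k=N$, apply Lemma 2 with $q=D\le q_N$.

For $k<N$, Phase A lasts at most $2\sqrt T$ rounds. A Gaussian union bound shows that, with probability at least $1-1/T$,
$$\|\mathcal Y-\mathcal X\|\le\eta:=D\sqrt{6\log T}\;T^{-1/4}.$$
Since $\alpha<1/4$, we have $\eta\le\omega/4$ for $T\ge d^C$. Lemma 1 then bounds the distance from $\mathcal X$ to $\mathbb L_k$ by
$$\mathrm{poly}(d,\log T)\,T^{\alpha k-(k+1)/4}.$$
The exponent is below $-1/2$ exactly when $\alpha<\alpha_k$. So the distance is at most $T^{-1/2}$ for $T\ge d^C$, and Lemma 2 with (1) gives the bound. The failure event contributes at most $2$. ∎

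*Proof of Proposition 1.* Compute $\mathbb L$ as above, and let $\Theta'$ be the part of $\Theta(\omega)$ within $T^{-1/2}$ of $\mathbb L$. Covering the core and the factor matrices gives a $1/T$-cover of $\Theta'$ of log-size $O(p\log T)$.

Let $\hat{\mathcal X}_t$ be the least-squares estimate over $\Theta'$ from the rounds after Phase A. By [16, Proposition 2], there is $\gamma=O(p\log T)$ such that, with probability $1-O(1/T)$, the tensor $\mathcal X$ belongs to all the sets
$$\Big\{\mathcal Z\in\Theta':\sum_{s<t}\langle\mathcal A_s,\mathcal Z-\hat{\mathcal X}_t\rangle^2\le\gamma\Big\}.$$
Choose $\mathcal A_t\in\mathbb A$ and $\mathcal Z_t$ in this set to maximize $\langle\mathcal A_t,\mathcal Z_t\rangle$. The projection $v$ of $\mathcal Z_t-\mathcal X$ onto $\mathbb L$ has $\|v\|_{V_t}^2\le8\gamma+12$. The regret of round $t$ is thus at most
$$\langle\mathcal A_t,\mathcal Z_t-\mathcal X\rangle\le\sqrt{8\gamma+12}\,\|a_t\|_{V_t^{-1}}+2T^{-1/2}.$$
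Summing with (2) and (1) completes the proof. ∎

## Appendix C. Lower Bound Analysis: Proof of Theorem 2

**Lemma 3 (hidden arm).** Let $h\ge6$, let $\mathcal X$ be a random tensor, and let $\mathcal X_0$ be a fixed one. Let $\Lambda$ be a linear map from a Euclidean space into the tensor space, with $\|\Lambda\|\le1/h$ and $\Lambda^*\mathcal X_0=0$. Put $z=\sqrt T\,\Lambda^*\mathcal X$, and suppose:

(a) $\|z\|\ge h$ almost surely, and $\mathbb E|\langle z,x\rangle|^\tau\le1$ for every unit vector $x$;

(b) for a fixed unit tensor $\mathcal F$, almost surely $\langle\mathcal F,\mathcal X\rangle=\langle\mathcal F,\mathcal X_0\rangle=1/2$, and all entries of $\mathcal X$ are at most $1/8$;

(c) each entry of $\mathcal X-\mathcal X_0$ has second moment at most $1/(h^2\sqrt T)$.

Then every $Q$-call policy has regret at least $h^2\sqrt T/256$ for some admissible action set and some value of $\mathcal X$. If admissibility is not required, (a) alone suffices.

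*Proof.* Write $\mathcal A(x)=\mathcal F/2+\Lambda x/4$. Its mean reward is $1/4+\langle x,z\rangle/(4\sqrt T)$. Let $\mathbb A_0$ consist of the one-hot tensors and all $\mathcal A(x)$ with $\|x\|\le1$. The true action set adds one arm,
$$\mathcal A^*=\mathcal A(x^*),\qquad x^*=\frac{hz}{e\|z\|}.$$
All these arms have norm at most one. The oracle returns $\mathcal A^*$ when it is strictly better than every arm of $\mathbb A_0$; call such a query a *hit*. Otherwise it answers as a fixed oracle for $\mathbb A_0$.

A fixed query $\mathcal Y$ can hit only if $\langle x^*,\Lambda^*\mathcal Y\rangle>\|\Lambda^*\mathcal Y\|$. This forces $\langle z,x\rangle>e$ for the unit vector $x$ along $\Lambda^*\mathcal Y$. By (a) and Markov's inequality, its probability is at most $e^{-\tau}=1/(8Q)$.

Stop the policy at its $\lceil h^2\sqrt T/16\rceil$-th one-hot pull, before it sees that reward. Consider two experiments, both using the oracle for $\mathbb A_0$. Rewards come from $\mathcal X_0$ in the first and from $\mathcal X$ in the second. Let $\mathbb P_0$ and $\mathbb P_1$ be the joint laws of $\mathcal X$ and the stopped transcript, including the policy's randomness.

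Under $\mathbb P_0$ the transcript is independent of $\mathcal X$. So some query is a hit with probability at most $1/8$. The same independence, together with (a)–(c), gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\frac12\,\mathbb E_0\sum_t\langle\mathcal A_t,\mathcal X-\mathcal X_0\rangle^2\le\frac12\Big(\frac1{16}+\frac1{16}\Big),$$
where the sum runs over the observed rounds. By Pinsker's inequality, a hit has probability below $1/2$ under $\mathbb P_1$.

Without a hit, the true stopped run coincides with the second experiment, so it uses only arms of $\mathbb A_0$. Each one-hot arm has gap at least $1/8$. Every arm of $\mathbb A_0$ has gap at least
$$\frac{\|z\|(h/e-1)}{4\sqrt T}\ge\frac{h^2}{20\sqrt T}.$$
A run that is stopped therefore has regret at least $h^2\sqrt T/128$. A run that is not stopped has regret at least $h^2\sqrt T/20$. Averaging over $\mathcal X$ proves the claim.

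Without admissibility, take $\mathcal F=0$ and omit the one-hot arms and the stopping. ∎

Condition (a) will come from Bonami's inequality [15, Theorem 9.21]. It states that a polynomial $f$ of degree at most $k$ in independent uniform signs satisfies $\|f\|_{L^\tau}\le(\tau-1)^{k/2}\|f\|_{L^2}$ for $\tau\ge2$.

In particular, let $\chi$ be a vector of $q$ distinct multilinear monomials of degree $k$ in such signs, and let $J$ be an isometric embedding. Suppose that
$$h=\sqrt{q/\tau^k},\qquad J^*\mathcal X_0=0,\qquad J^*\mathcal X=\frac{h\,\chi}{\tau^{k/2}\sqrt T}.\tag{4}$$
Then (a) holds with $\Lambda=J/h$ and $z=\tau^{-k/2}\chi$.

Fix an orthonormal basis $e_0,\dots,e_{d-1}$ of $\mathbb R^d$ with $e_0=\mathbf 1/\sqrt d$, and put $\mathcal F=e_0^{\otimes N}$. The entries of $\mathcal F/2$ are at most $1/16$. Let $s=r-1$ and $E=\operatorname{span}(e_1,\dots,e_s)$. Let $E'=\operatorname{span}(e_r,\dots,e_{d-1})$, of dimension $b=d-r$.

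The next lemma places an arbitrary rank-one tensor of order $k$ in the tails, below the resolution of exploration.

**Lemma 4 (embedding).** Let $r\ge2$, $2\le k\le N$, $\alpha>\alpha_{k-1}$ and $T\ge d^C$. There are integers $d_1,\dots,d_k$ with $\prod_ld_l\ge2^{-N-1}q_k$, an explicit isometric embedding $J$ of $\bigotimes_l\mathbb R^{d_l}$, and an explicit tensor $\mathcal X_0$ with $J^*\mathcal X_0=0$ and $\langle\mathcal F,\mathcal X_0\rangle=1/2$, such that the following holds. For every rank-one $\mathcal W$ with $\|\mathcal W\|\le d^{7N}$, some $\mathcal X_{\mathcal W}\in\Theta(T^{-\alpha})$ has entries at most $1/8$ and satisfies
$$J^*\mathcal X_{\mathcal W}=\frac{\mathcal W}{\sqrt T},\qquad\langle\mathcal F,\mathcal X_{\mathcal W}\rangle=\frac12,\qquad\|\mathcal X_{\mathcal W}-\mathcal X_0\|\le\frac1{D\,T^{1/4}}.$$

*Proof.* The class grows with $\alpha$, so assume $\alpha<1/4$. Let
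$$\mathcal B=\tfrac12\mathcal F+2\omega\sum_{i=1}^s(e_0\otimes e_i+e_i\otimes e_0)\otimes e_i^{\otimes(N-2)}.$$
In the chosen basis, any two support points of $\mathcal B$ differ in at least two coordinates. Each matricization therefore has $r$ nonzero orthogonal rows, each of norm at least $2\omega$.

Consider tensors of the form
$$\mathcal X=(\mathcal B+\omega\,\mathcal C)\times_{n\in[N]}(I+\beta B_n).\tag{5}$$
Here $0\le\beta\le1$, the tensor $\mathcal C\in E^{\otimes N}$ has norm at most one, and each $B_n:E\to E'$ has Frobenius norm at most one and is extended by zero on $E^\perp$.

The matricizations of $\mathcal B+\omega\mathcal C$ have rank $r$ and $r$-th singular value at least $\omega$. The maps $I+\beta B_n$ do not shorten vectors of $\operatorname{span}(e_0)\oplus E$, so $\mathcal X$ has the same property. Also $\langle\mathcal F,\mathcal X\rangle=1/2$, and
$$\|\mathcal X-\mathcal F/2\|\le2^{N+2}\omega\sqrt r\le1/16.$$
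Hence $\mathcal X\in\Theta(\omega)$ and its entries are at most $1/8$. Every term arising from $\mathcal B$ keeps a factor $e_0$, so it is orthogonal to $(e_0^\perp)^{\otimes N}$.

Let $w_1,\dots,w_k$ be unit vectors. Two choices in (5) produce the two terms of $q_k$.

*First term.* Take $w_1,\dots,w_{k-1}\in E'$ and $w_k\in E^{\otimes(N-k+1)}$. Set $\mathcal C=\beta\,e_1^{\otimes(k-1)}\otimes w_k$. Set $B_n=w_ne_1^\top$ for $n<k$, and $B_n=0$ otherwise. The projection of $\mathcal X$ onto $E'^{\otimes(k-1)}\otimes E^{\otimes(N-k+1)}$ is
$$\omega\beta^k\,w_1\otimes\dots\otimes w_k.$$
This space has dimension $b^{k-1}s^{N-k+1}$.

*Second term.* Put $j=\min\{k,N-k\}$. For $\mathbf i\in[s]^j$, write $e_{\mathbf i}=e_{i_1}\otimes\dots\otimes e_{i_j}$. Set
$$\mathcal C=s^{-j/2}\sum_{\mathbf i}e_{\mathbf i}\otimes e_1^{\otimes(k-j)}\otimes e_{\mathbf i}\otimes e_1^{\otimes(N-k-j)}.$$
For $n\le j$, take $w_n\in E'\otimes E$ and let $B_n$ be $w_n$ viewed as a matrix. For $j<n\le k$, take $w_n\in E'$ and $B_n=w_ne_1^\top$. The other $B_n$ vanish.

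Project $\mathcal X$ onto $E'^{\otimes k}\otimes E^{\otimes j}\otimes e_1^{\otimes(N-k-j)}$, and merge mode $n$ with mode $k+n$ for each $n\le j$. The result is
$$\omega s^{-j/2}\beta^k\,w_1\otimes\dots\otimes w_k.$$
This space has dimension $b^ks^j$.

Let $J$ parametrize the larger of the two spaces. Its dimension is at least $2^{-N-1}q_k$, because $b\ge d/2$ and $s\ge r/2$. Let $\mathcal X_0$ be the value of (5) at $\beta=0$. It does not depend on the $w_l$, and $J^*\mathcal X_0=0$.

Choose the $w_l$ and $\beta$ so that $J^*\mathcal X=\mathcal W/\sqrt T$. Then $\beta\le\mathrm{poly}(d)\,T^{-(1/2-\alpha)/k}\le1$, and
$$\|\mathcal X-\mathcal X_0\|\le2^{N+2}\omega\sqrt r\,\beta\le\mathrm{poly}(d)\,T^{-\alpha-(1/2-\alpha)/k}.$$
The exponent is below $-1/4$ exactly when $\alpha>\alpha_{k-1}$. Taking $C$ large finishes the proof. ∎

*Proof of Theorem 2(a).* Let $\chi=\sigma_1\otimes\dots\otimes\sigma_k$ for independent uniform $\sigma_l\in\{\pm1\}^{d_l}$. Take $h$ from (4) with $q=\prod_ld_l$. Then $h\ge6$, since $q_k\ge C\tau^k$.

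Apply Lemma 4 to $\mathcal W=h\tau^{-k/2}\chi$, whose norm is $h^2\le D$. The random tensor $\mathcal X_{\mathcal W}$ satisfies (4), and also conditions (b) and (c) of Lemma 3. That lemma gives regret at least $2^{-N-9}q_k\sqrt T/\tau^k$. ∎

*Proof of Theorem 2(b).* Let $w$ and $w'$ have independent uniform signs as their coordinates in $e_1,\dots,e_{d-1}$. Put $h=(d-1)/\tau$ and $\beta^2=2h/(\tau\sqrt T)$. Take $\mathcal X_0=\mathcal F/2$ and
$$\mathcal X=\tfrac12(e_0+\beta w)\otimes(e_0+\beta w')\otimes e_0^{\otimes(N-2)}.$$
Projection onto $e_0^\perp\otimes e_0^\perp\otimes e_0^{\otimes(N-2)}$ gives (4) with $k=2$. For $T\ge d^C$, condition (b) holds, $1/2\le\|\mathcal X\|\le1$, and $\beta^2\le1/d$.

Each standard coordinate of $w$ or $w'$ has mean zero and variance at most one. So each entry of $\mathcal X-\mathcal X_0$ has second moment at most
$$\frac{d^{2-N}}4\Big(\frac{2\beta^2}d+\beta^4\Big)\le\frac{h\,d^{1-N}}{\sqrt T}\le\frac1{h^2\sqrt T},$$
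where the last step uses $h^3\le d^{N-1}$. Lemma 3 applies. ∎

## Appendix D. Explicit Action Sets: Proof of Theorem 3

Suppose that a polynomial-time policy has worst-case regret below $q_k^{1-\epsilon}\sqrt T$ for infinitely many $d$. The proof builds a test that violates Assumption 2.

**Dimensions.** Take $d_1,\dots,d_k$ from Lemma 4. Put $m+1=\lfloor d^{\epsilon/(k+2)}\rfloor$, and let $K$ be the largest odd integer not exceeding $\sum_l\lfloor\log_{m+1}d_l\rfloor$. For large $d$, $K$ is bounded and at least $3$. Pass to a subsequence on which it is constant, and supply $(d,r)$ to the test as advice.

Grouping factors and padding with zeros embeds $(\mathbb R^{m+1})^{\otimes K}$ isometrically in $\bigotimes_l\mathbb R^{d_l}$, and preserves rank one. Set $n=m^{K-1}$. Since $(m+1)^{K+k+1}\ge\prod_ld_l$ and $q_k\ge d^2$, we have $n=\Omega_\epsilon(q_k^{1-\epsilon/2})$. The assumed regret is therefore $o(n\sqrt T)$.

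**The mixture.** Let $\gamma=m^{-4K}$, and let $\mathrm{He}_K$ be the monic Hermite polynomial, with roots $x_1,\dots,x_K$. Gauss–Hermite quadrature puts positive weights on these roots and matches the first $2K-1$ Gaussian moments. Modify it in three steps.

1. Move the atoms to the nearby roots of $\mathrm{He}_K-\gamma$. The moments change by $O(\gamma)$.
2. Mix in, with weight $\sqrt\gamma$, a measure on the $2K$ roots of $\mathrm{He}_{2K}$ chosen to restore the moments of orders $0,\dots,2K-1$. Its weights solve a Vandermonde system. They lie within $O(\sqrt\gamma)$ of the quadrature weights, so they are positive.
3. Replace $x$ by $\sqrt{1-\gamma^6}\,x+\gamma^3g$, with $g$ an independent standard Gaussian. This preserves the matched moments.

The resulting law $\nu_m$ meets the conditions of Assumption 2. A draw from it satisfies $|\mathrm{He}_K(x)/\gamma-1|\le\gamma$ with probability $1-O(\sqrt\gamma)$.

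**Hidden labels.** Given samples $a_1,\dots,a_n\in\mathbb R^m$, draw independent uniform signs $z_i$ and set
$$\mathcal H_i=\bigotimes_{l=1}^K(-x_l,\ z_ia_i).$$
For Gaussian samples, $z$ is independent of the $\mathcal H_i$. For planted samples, put $\mathcal W_0=(1,v)^{\otimes K}/\gamma$. Since $K$ is odd,
$$z_i':=\langle\mathcal H_i,\mathcal W_0\rangle=z_i\,\mathrm{He}_K(\langle a_i,v\rangle)/\gamma.$$
Hence $\|z'-z\|_\infty\le\gamma$ with probability $1-o(1)$.

**The statistic.** With probability $1-o(1)$, $\sum_i\|\mathcal H_i\|^2\le m^{4K}$. If this fails, set $S=0$. Otherwise, give the policy the one-hot arms and the ellipsoid
$$\mathcal A(x)=\frac{\mathcal F}2+\frac{J(\sum_ix_i\mathcal H_i)}{2m^{2K}},\qquad\|x\|\le1.$$
Represent each played arm by its least-norm $x$. Let $\Delta=\sqrt{n/T}/8$. Answer $\mathcal A(x)$ with mean $1/4+\Delta\langle x,z\rangle$, and answer one-hot arms according to $\mathcal X_0$, adding standard Gaussian noise in both cases.

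Halt after $\lceil n\sqrt T\rceil$ one-hot pulls. Put $x_t=0$ in one-hot rounds and after halting, and output
$$S=\frac1{T\sqrt n}\sum_t\langle x_t,z\rangle\in[-1,1].$$

**Planted samples.** The tensor $\mathcal W=m^{2K}\sqrt n\,\mathcal W_0/4$ has rank one and norm at most $m^{7K}\le d^{7N}$. Under $\mathcal X_{\mathcal W}$, the arm $\mathcal A(x)$ has mean $1/4+\Delta\langle x,z'\rangle$. The KL divergence between the simulation and the true halted run is $O(n^2\gamma^2+n/D^2)=o(1)$.

In the true run, the realized regret is at least
$$\Delta\sum_t\big(\|z'\|-\langle x_t,z'\rangle\big)+\tfrac18\,\#\{\text{one-hot pulls}\}.$$
Both terms are nonnegative, and their sum has mean $o(n\sqrt T)$. Since $\Delta T\sqrt n=n\sqrt T/8$, halting has probability $o(1)$ and $S\to1$ in probability. The same then holds in the simulation.

**Gaussian samples.** Condition on the $\mathcal H_i$. Let $\mathsf T$ be the transcript, and $P_z$ its law given $z$. Let $z^{(i)}$ be $z$ with its $i$-th sign flipped. For fixed $z_{-i}$, let $f_\pm$ be the transcript densities for $z_i=\pm1$. By Jensen's inequality and the Hellinger–KL inequality,
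$$\mathbb E\big(\mathbb E[z_i\mid\mathsf T]\big)^2\le\mathbb E\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\mathbb E\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le\mathbb E\,\mathrm{KL}(P_z\|P_{z^{(i)}}).$$
The last quantity equals $2\Delta^2\,\mathbb E\sum_tx_{t,i}^2$. Summing over $i$ gives $\mathbb E\|\mathbb E[z\mid\mathsf T]\|^2\le2\Delta^2T=n/32$. The $x_t$ are functions of $\mathsf T$, so $\mathbb ES\le1/\sqrt{32}<1/4$.

Finally, average $S$ over $\lceil\log m\rceil$ disjoint batches of samples and compare the average with $1/2$. Both error probabilities vanish. The test runs in polynomial time and uses fewer than $m^{K-1/2}$ samples, contradicting Assumption 2. ∎

## Appendix E. Other Formats: Proofs of Theorems 4 and 5

*Proof of Theorem 4.* For the upper bound, run Phase A and merge modes $3,\dots,N$. The first two factor matrices have condition number at most $\sqrt r/\omega$. The normalized third factors are at least $\omega$ apart, even up to sign. All weights lie in $[\omega,1]$.

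Under these conditions, the robust decomposition algorithm of [17, Theorem 2.3] takes a tensor within $\eta$ of $\mathcal X$ and returns, in polynomial time, each rank-one term to accuracy $\eta'=\mathrm{poly}(D/\omega)\,\eta$. Repetition and majority selection reduce its failure probability to $1/T$.

Apply Lemma 1, with rank one and $k=2$, to each estimated term. Let $\mathbb L$ be the sum of the resulting $r$ subspaces. By (1), $\dim\mathbb L\le rN^2d^2$. Moreover,
$$\operatorname{dist}(\mathcal X,\mathbb L)\le\mathrm{poly}(D,1/\omega,\log T)\,T^{-3/4}.$$
For small $\alpha$ and $T\ge d^C$, we have $\eta'\le\omega/4$, and this distance is at most $T^{-1/2}$. Lemma 2 gives the upper bound.

For the lower bound, assume $\alpha<1/4$. Let $w_j$ and $w_j'$ have independent uniform signs as their coordinates in the basis of $E'$. Set
$$\mathcal X=\tfrac12\mathcal F+2\omega\sum_{j=1}^s(e_j+\beta w_j)\otimes(e_j+\beta w_j')\otimes e_j^{\otimes(N-2)},$$
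and let $\mathcal X_0$ be its value at $\beta=0$. Take $h=b\sqrt s/\tau$ and $2\omega\beta^2=h/(\tau\sqrt T)$. Projection onto $\bigoplus_jE'\otimes E'\otimes e_j^{\otimes(N-2)}$ gives (4) with $k=2$.

For $T\ge d^C$, the factor matrices are nearly orthonormal and $\|\mathcal X-\mathcal F/2\|\le1/16$. So $\mathcal X\in\Theta_{\rm CP}(\omega)$, and (b) holds. Also $\|\mathcal X-\mathcal X_0\|^2\le\mathrm{poly}(d)\,\omega/\sqrt T$, which gives (c) because $\alpha>0$. Apply Lemma 3. ∎

*Proof of Theorem 5.* For the upper bound, let $\mathbb L$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue at least $1/((m+1)^\ell T)$. There are at most $(m+1)^\ell$ monomials, each bounded by one. Hence $\operatorname{dist}(\Phi(u),\mathbb L)^2\le1/T$, and Lemma 2 applies.

For the lower bound, put $n=n(D/T)$. Let $M$ be the restriction of $\Gamma^{-1/2}$ to the span of the top $n$ eigenvectors, so that $\|M\|\le\sqrt{T/D}$. For uniform signs $\sigma$, the vector $z_0=M^*\Phi(\sigma)$ has second moment matrix $I_n$.

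Bonami's inequality gives $\mathbb E\|z_0\|^4\le9^\ell n^2$. By the Paley–Zygmund inequality, $\|z_0\|^2\ge n/2$ with probability at least $9^{-\ell}/4$. Condition on this event. Every unit marginal of $z_0$ then has $L^\tau$ norm at most $\kappa=2(9\tau)^{\ell/2}$.

Apply the last statement of Lemma 3 with
$$\mathcal X=\Phi(\sigma),\qquad\mathcal X_0=0,\qquad\Lambda=\frac M{\kappa\sqrt T},\qquad h=\frac{\sqrt{n/2}}\kappa\ge6.$$
Since $h^2=n/(8(9\tau)^\ell)$, the bound follows. ∎

## Appendix F. Discussion and Future Directions

**Transitions and short horizons.** The results leave open the transitions at $\alpha=\alpha_k$ and the rates for $T<d^C$. The exponent $C$ depends on $N$, so the CP bound removes the exponential dependence from the leading coefficient but not from the required horizon. For tensors with constant singular values, tightness is proved here only at rank one with $N\ge4$.

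**Changing action sets.** The lower bounds use a single fixed set, so they also hold when the sets may change. Lemma 2 extends to i.i.d. action sets by averaging $\psi$ over the set, and the proof of Proposition 1 allows arbitrary sequences of admissible sets. The optimal oracle-efficient rate for adversarial sequences is not determined here.

**Subexponential computation.** Theorem 2 gives a lower bound for a wide range of budgets $Q$. Finding the exact trade-off between $Q$ and regret, from $q_k\sqrt T$ down to the statistical limit, remains open.
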